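\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Lem}[Theor]{Lemma}
\newtheorem{Prop}[Theor]{Proposition}
\newtheorem{Condition}[Theor]{Condition}
\theoremstyle{definition}
\newtheorem{Example}[Theor]{Example}
\newtheorem{Remark}[Theor]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathbb{B}}
\renewcommand{\SS}{\mathcal{S}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RRR}{\mathscr{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
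\newcommand{\Om}{\Omega}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Hindcasting linear functionals in non-linear data assimilation:\\
minimax rates beyond the Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-12mm}

\begin{abstract}
For reaction-diffusion and 2D Navier-Stokes equations observed under a design bounded from below, the linear functionals of the initial state with a finite information bound are the same as for the heat equation. We show that this agreement breaks down when early observations are scarce, and we determine the resulting minimax rates over $H^s$-balls. If observations begin at a positive time, every smooth linear functional that is coupled to the non-linearity has rate exactly $(\log N)^{-(s+1)}$, and its information bound is generically infinite. For Navier-Stokes this covers every non-zero smooth functional, and for reaction-diffusion we also find the exact constant. If the design density vanishes like $t^a$, the rate is $N^{-1/2}\vee N^{-(s+1)/(s+1+a+d/4)}$. For $s+1-d/4<a<s+1$ the information bound is then uniformly finite, although no estimator is uniformly $\sqrt N$-consistent. The proofs rest on a sharp backward stability estimate in negative Sobolev norms and on a construction of rapidly merging solutions that needs no spectral gap.
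\end{abstract}

\setcounter{tocdepth}{2}
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

\subsection{Information geometry when early observations are scarce}

Let $\Om=\R^d/\Z^d$, and let $u_\theta:[0,T]\times\Om\to\R^p$ solve
\begin{equation}\label{pde}
\partial_tu-\Delta u=DF(u)+f,\qquad u(0)=\theta=\Pi\theta,
\end{equation}
in one of the following two cases.
\begin{itemize}
\item[(RD)] \emph{Reaction-diffusion:} $d\ge1$, $p=1$, $\Pi=D=\mathrm{Id}$, $f=0$ and $F\in C_c^\infty(\R)$.
\item[(NS)] \emph{Navier-Stokes:} $d=p=2$, $\Pi$ is the Leray projector onto mean-zero divergence-free fields, $D=-\Pi\,\mathrm{div}$, $F(u)=u\otimes u$, and $f=\Pi f$ is smooth and independent of time.
\end{itemize}
We write $\ps{\cdot}{\cdot}$ for the $L^2(\Om)$ inner product, $A=1-\Delta$ and $\|h\|_r=\|A^{r/2}h\|_{L^2(\Om)}$. The space $H^r$ consists of the $h=\Pi h$ with $\|h\|_r<\infty$, and $H^\infty=\bigcap_rH^r$. The data are
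\begin{equation}\label{model}
Y_i=u_\theta(X_i)+\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
where the $X_i$ are drawn from a known density $\lambda$ on $[0,T]\times\Om$, the $\varepsilon_i$ are standard Gaussian in $\R^p$, and all these variables are independent. The aim is to estimate $\ps{\psi}{\theta}$ for a fixed $\psi\in H^\infty$, for instance a Fourier coefficient or a local average of the initial state.

Let $\I_\theta$ be the linearization of $\theta\mapsto u_\theta$. \citet{Konen} proves that, whenever $\I_\theta$ is injective, the Fisher information operator extends to a homeomorphism onto the space $\SS_\theta$ of those $\psi$ for which
\begin{equation}\label{defS}
\|\psi\|_{\SS_\theta}\equiv\sup\big\{|\ps{\psi}{h}|:\ h\in H^\infty,\ \|\I_\theta[h]\|_{L^2_\lambda}\le1\big\}
\end{equation}
is finite. He also shows that $\|\psi\|^2_{\SS_\theta}$ bounds from below the local asymptotic minimax risk for $\ps\psi\theta$. When $\lambda$ is bounded above and below, he finds $\SS_\theta=H^1$ for (NS), and for (RD) with $d\le3$, at every sufficiently regular $\theta$. Bernstein-von Mises theorems for these two equations are due to \citet{Nickl} and \citet{KN}.

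The space $H^1$ retains no trace of $\theta$ or of $F$. Its identification, however, depends on observations made immediately after $t=0$, while the abstract theory allows any design. This suggests the following question. \emph{If the design thins out near $t=0$, or starts late, how does $\SS_\theta$ move with $\theta$, and does it still tell us which functionals can be estimated at rate $N^{-1/2}$?}

\subsection{Main contributions}

\begin{Condition}\label{cond}
The design is of one of two types:
\begin{itemize}
\item[(L)] late: $\lambda(t,x)\asymp\one[t\ge t_0]$ for some $0<t_0<T$;
\item[(T)] thinning: $\lambda(t,x)\asymp t^a$ for some $a\ge0$.
\end{itemize}
\end{Condition}

In both cases $\I_\theta$ is injective, by backward uniqueness. In both cases, if $F=0$, each Fourier coefficient of $\theta$ has an unbiased estimator with variance $O(1/N)$. For such functionals, every loss of rate below is therefore caused by the non-linearity.

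Throughout, $s>d/2$, $R>0$ and $\theta_0\in H^\infty$ are fixed, and
$$
\Theta=\{\theta\in H^s:\|\theta-\theta_0\|_s\le R\},\qquad
\RRR_N=\inf_{\hat\psi_N}\sup_{\theta\in\Theta}\big(E_\theta^N|\hat\psi_N-\ps\psi\theta|^2\big)^{1/2}.
$$
The functional is coupled to the non-linearity through the field of quadratic forms
$$
q_\theta(x)[\xi,\xi]\equiv D^*\psi(x)\cdot F''(\theta(x))[\xi,\xi],\qquad x\in\Om,\ \xi\in\R^p.
$$
For (RD) this is the scalar $q_\theta=\psi F''(\theta)$. For (NS) it is $2\xi^T(\nabla\psi)\xi$, whatever $\theta$. Since $\|\nabla\psi+\nabla\psi^T\|_0^2=2\|\nabla\psi\|_0^2$, for (NS) we have $q_\theta\not\equiv0$ for \emph{every} $\psi\ne0$.

\begin{Theor}\label{ThLate}
Assume (L) and $q_{\theta_0}\not\equiv0$. Then $\RRR_N\asymp(\log N)^{-(s+1)}$. For (RD), more precisely,
\begin{equation}\label{sharp}
\lim_{N\to\infty}\Big(\frac{\log N}{2t_0}\Big)^{s+1}\RRR_N
=C_*\equiv\frac18\sup_{\theta\in\Theta}\big(R^2-\|\theta-\theta_0\|_s^2\big)\big(\max_\Om q_\theta^++\max_\Om q_\theta^-\big),
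\end{equation}
where $q^\pm=\max(\pm q,0)$.
\end{Theor}

\begin{Theor}\label{ThThin}
Assume (T), $s>3d/4$ and $q_{\theta_0}\not\equiv0$. Then
$$
\RRR_N\asymp r_N\equiv\max\Big\{N^{-\frac12},\ N^{-\frac{s+1}{s+1+a+d/4}}\Big\}.
$$
In particular, the rate is parametric if and only if $a\le s+1-d/4$.
\end{Theor}

The spaces $\SS_\theta$ also undergo a transition, but at a different value of $a$.

\begin{Theor}\label{ThInfo}
(i) Under (T) with $a<s+1$, we have $\sup_{\theta\in\Theta}\|\psi\|_{\SS_\theta}<\infty$.

(ii) Under (T) with $a>s+1$, and under (L), the set $\{\theta\in H^s:q_\theta\not\equiv0,\ \psi\in\SS_\theta\}$ is meagre in $H^s$. Under (L), this remains true with $H^\infty$ in place of $H^s$.
\end{Theor}

\begin{Example}
Take (NS), $s=2$ and any $\psi\neq0$. Under (T), the information bound is uniformly finite for $a<3$ and generically infinite for $a>3$. The rate $N^{-1/2}$ is available only for $a\le5/2$, however small $R$ is, and it becomes $N^{-6/(7+2a)}$ afterwards. Under (L), however short the delay, the rate is $(\log N)^{-3}$. Moreover, at a generic smooth $\theta$, no Fourier coefficient then has a finite information bound.
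\end{Example}

Theorem \ref{ThLate} has a deterministic counterpart. Backward stability improves as the norm on the initial data is weakened, and it stops improving at $H^{-s-2}$.

\begin{Theor}\label{ThStab}
Let $q_{\theta_0}\not\equiv0$ for some $\psi$. For every $r\ge0$, as $\delta\to0$,
$$
\sup\big\{\|\theta-\theta'\|_{-r}:\ \theta,\theta'\in\Theta,\ \|u_\theta(T)-u_{\theta'}(T)\|_0\le\delta\big\}
\asymp\big(\log\tfrac1\delta\big)^{-\min\{\frac{s+r}2,\,s+1\}}.
$$
\end{Theor}

One mechanism underlies the four theorems. A perturbation of frequency $K$ and size $K^{-s}$ dies out in time $K^{-2}$. Before it does, its self-interaction moves the low modes by $K^{-2s-2}$. An observer who misses this initial layer cannot tell that displacement from a change in the low modes of $\theta$. The upper bounds show that no other effect is larger.

\begin{Remark}
We do not identify the exact constant for (NS), and we do not claim that our estimator is efficient in the parametric regime. The range $d/2<s\le3d/4$ in Theorem \ref{ThThin} and the value $a=s+1$ in Theorem \ref{ThInfo} are not treated.
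\end{Remark}

\subsection{Relation to earlier work}

Late designs for (NS) were studied by \citet{NT}, who recover the whole of $\theta$ in $L^2$. They prove an upper bound of order $(\log N)^{-1/2}$, and a lower bound of order $(\log N)^{-1}$ on $H^2$-balls when $f=0$. Their lower bound uses flows on which the non-linear term vanishes, so it gives no obstruction for a fixed Fourier coefficient. After their Theorem 2 they conjecture that the exponential instability persists with an active non-linear term, and they suggest using the spectral manifolds of \citet{FS}. Proposition \ref{PropFast} and Lemma \ref{LemAlt} produce such solutions around any smooth trajectory and for any smooth forcing.

For the Darcy problem, \citet{NP} found smooth functionals with an infinite information bound. \citet{LCH} recently obtained minimax rates for such functionals, and showed that regularity of a functional at one conductivity can be lost at nearby ones. Their rates and their elbow are already present in the linearized experiment. Ours are not: under (T), Theorem \ref{ThInfo}(i) applied with large $s$ shows that the experiment linearized at a smooth $\theta_0$ has rate $N^{-1/2}$ for every $a$.

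The shift by $d/4$, and finite information bounds that cannot be attained, are classical for \emph{quadratic} functionals; see \citet{BR}, \citet{RB}, \citet{BM} and, for indirect data, \citet{Butucea}. Here the equation hides a quadratic functional inside a linear one. We borrow from this literature the use of random signs, and second-order bias corrections as in \citet{Laurent} and \citet{Robins}.

On the analytic side, we use the Dirichlet quotient of \citet{AN} and \citet{BT}. The transfer from high to low frequencies is the one exploited by \citet{BP}. Section \ref{sec:fast} combines the Lyapunov-Perron method with a dual form of the weighted estimates used for backward uniqueness by \citet{LM}.

\section{Time regularity and the adjoint equation}

Implicit constants are uniform over initial data in bounded subsets of $H^s$. We use the following standard inequalities, for $r\ge0$ and smooth $G$; see Theorem 8.3.1 in \citet{Hormander} and Chapter 13 in \citet{Taylor}:
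\begin{gather}
\|gh\|_{s-\alpha-\alpha'}\lesssim\|g\|_{s-\alpha}\|h\|_{s-\alpha'}\qquad(\alpha,\alpha'\ge0,\ \alpha+\alpha'\le2s),\label{prod}\\
\|gh\|_r\lesssim\|g\|_r\|h\|_{L^\infty}+\|g\|_{L^\infty}\|h\|_r,\qquad
\|G(h)\|_r\le C(\|h\|_{L^\infty})(1+\|h\|_r),\label{moser}\\
\|h\|_{L^\infty}\lesssim\|h\|_0^{1-d/(2s)}\|h\|_s^{d/(2s)}.\label{agmon}
\end{gather}
Equation (\ref{pde}) is well posed in $C([0,T],H^s)$, and bounded sets of data give bounded sets of solutions; see Chapters 15 and 17 in \citet{Taylor}. The difference $w=u-v$ of two solutions satisfies
\begin{equation}\label{diff}
\partial_tw+Aw=Lw,\qquad Lw\equiv w+D(Vw),\qquad V\equiv\int_0^1F'(v+\sigma w)\,d\sigma.
\end{equation}
Since $V$ is bounded in $H^s$, we have $\|Lw\|_{r-1}\lesssim\|w\|_r$ for $r\in\{-s,0,1,s\}$. For (RD) we also have $\|Lw\|_r\lesssim\|w\|_r$ for $r\in\{0,s\}$. The $L^2$ energy estimate gives
\begin{equation}\label{forward}
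\|w(t)\|_0\lesssim\|w(t')\|_0,\qquad0\le t'\le t\le T.
\end{equation}

\subsection{Time regularity in weak norms}

In $L^2$, a solution has $s/2$ time derivatives up to $t=0$. In weak norms it has $s+1$. Fix an integer $m>2s+2$ and put $c_j=(-1)^{j+1}\binom mj$.

\begin{Lem}\label{LemTime}
Let $u=u_\theta$. For integers $k\ge0$, $r\ge0$ and $0\le\sigma\le\min(k,s+1)$,
\begin{equation}\label{smooth}
\|\partial_t^ku(t)\|_{s+r}\lesssim t^{-k-r/2},\qquad\|\partial_t^ku(t)\|_{s-2\sigma}\lesssim t^{\sigma-k}.
\end{equation}
Consequently, for $0<\sigma\le s+1$ and $0<\tau\le T/m$,
\begin{equation}\label{extrap}
\Big\|\theta-\sum_{j=1}^mc_ju(j\tau)\Big\|_{s-2\sigma}\lesssim\tau^\sigma.
\end{equation}
\end{Lem}

\begin{proof}[Proof of Lemma \ref{LemTime}]
Duhamel's formula on $[t/2,t]$ and (\ref{moser}) give $\|u(t)\|_{r+1/2}\lesssim t^{-1/4}(1+\sup_{[t/2,t]}\|u\|_r)$. Iteration and interpolation prove the first bound for $k=0$. For $k\ge2$ we have $\partial_t^ku=\Delta\partial_t^{k-1}u+D\partial_t^{k-1}F(u)$, and $\partial_t^{k-1}F(u)$ is a sum of terms
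\begin{equation}\label{faa}
F^{(j)}(u)[\partial_t^{k_1}u,\dots,\partial_t^{k_j}u],\qquad k_i\ge1,\quad\textstyle\sum_ik_i=k-1.
\end{equation}
The first bound follows for all $k$ from (\ref{pde}) and (\ref{moser}), by induction.

We prove the second bound by induction as well. The case $\sigma=0$ is now known, and the case $k=\sigma=1$ follows from (\ref{pde}). Let $k\ge2$ and $1\le\sigma\le\min(k,s+1)$. In (\ref{faa}), measure $\partial_t^{k_i}u$ in $\|\cdot\|_{s-2\sigma_i}$, where $\sigma_i=k_i(\sigma-1)/(k-1)\le k_i$. As $\sum_i2\sigma_i=2(\sigma-1)\le2s$, inequality (\ref{prod}) gives $\|\partial_t^{k-1}F(u)\|_{s-2(\sigma-1)}\lesssim t^{\sigma-k}$. The same bound holds for $\partial_t^{k-1}u$, and $\Delta$ and $D$ lose at most two derivatives. The range $0<\sigma<1$ follows by interpolation.

Finally, the expression in (\ref{extrap}) is an $m$-th finite difference of $u$. Its norm is at most a constant times $\int_{[0,\tau]^m}(t_1+\dots+t_m)^{\sigma-m}dt\lesssim\tau^\sigma$.
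\end{proof}

\subsection{A representer that vanishes at the initial time}

For a solution $v$, put $\QQ_v(w)=F(v+w)-F(v)-F'(v)w$. We solve the adjoint equation in its ill-posed direction, and discard each frequency before it has time to grow.

\begin{Lem}\label{LemAdj}
Let $v$ be a solution with initial datum in a bounded subset of $H^s$, and let $t_*\in[0,T)$. Let $\chi$ be smooth, with $\chi=1$ on $[0,T/2]$ and $\chi=0$ on $[T,\infty)$. There are $\phi\in C([t_*,T],H^{s+1})$ and $g$ such that, uniformly in $t_*$,
$$
\phi(t_*)=\chi(t_*A)\psi,\qquad\|\phi(t)\|_{s+1}\lesssim1,\qquad\|g(t)\|_0\lesssim t^{s/2},
$$
and such that, for every solution $u$ of (\ref{pde}) and $w=u-v$,
\begin{equation}\label{adj}
\ps{\phi(t_*)}{w(t_*)}=\int_{t_*}^T\big(\ps gw-\ps{D^*\phi}{\QQ_v(w)}\big)\,dt.
\end{equation}
If $w$ solves the equation linearized at $v$, then (\ref{adj}) holds without the term $\QQ_v$.
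\end{Lem}

\begin{proof}[Proof of Lemma \ref{LemAdj}]
Let $L_vw=w+D(F'(v)w)$. Its adjoint $L_v^*\phi=\phi+\Pi(F'(v)^TD^*\phi)$ is bounded from $H^{s+1}$ to $H^s$. Consider the equation
$$
\phi(t)=\chi(tA)z(t),\qquad z(t)=e^{(t-t_*)A}\psi-\int_{t_*}^te^{(t-t')A}L_v^*\phi(t')\,dt',
$$
where $z$ is defined mode by mode. On the support of $\chi(tA)$ we have $A\le T/t$. Hence $\chi(tA)e^{(t-t')A}$ is uniformly bounded on each $H^r$, and maps $H^s$ to $H^{s+1}$ with norm $\lesssim(t-t')^{-1/2}$. This weakly singular Volterra equation thus has a unique solution in $C([t_*,T],H^{s+1})$, which is uniformly bounded. Since $A\ge1$, we have $\phi(T)=0$. Differentiating,
$$
g\equiv-\partial_t\phi+A\phi-L_v^*\phi=-A\chi'(tA)z-(1-\chi(tA))L_v^*\phi.
$$
Therefore
$$
\|g(t)\|_s\lesssim\|\psi\|_{s+2}+t^{-1}\int_{t_*}^t\|L_v^*\phi\|_s\,dt'+\|L_v^*\phi(t)\|_s\lesssim1.
$$
The spectrum of $g(t)$ lies in $\{A\ge T/(2t)\}$, so $\|g(t)\|_0\lesssim t^{s/2}$. Lastly, $\partial_tw+Aw=L_vw+D\QQ_v(w)$ gives $\frac d{dt}\ps\phi w=-\ps gw+\ps{D^*\phi}{\QQ_v(w)}$, which we integrate.
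\end{proof}

\begin{proof}[Proof of Theorem \ref{ThInfo}(i)]
Take $v=u_\theta$ and $t_*=0$. Then $\ps\psi h=\int_0^T\ps g{\I_\theta[h]}dt$. By the Cauchy-Schwarz inequality, $\|\psi\|^2_{\SS_\theta}\le\iint|g|^2/\lambda\lesssim\int_0^Tt^{s-a}dt$, which is finite if $a<s+1$.
\end{proof}

\section{Backward stability in weak norms}

In this section we fix $t_1\in(0,T]$. We consider $u=u_\theta$, $v=u_{\theta'}$ and $w=u-v$, where
\begin{equation}\label{close}
\theta,\theta'\in\Theta,\qquad\|w(t_1)\|_0\le e^{-\Lambda t_1},
\end{equation}
and $\Lambda$ is large.

\subsection{The rate}

\begin{Prop}\label{PropStab}
There is $c\in(0,1)$ such that, with $\sP=\one[A\le c^2\Lambda]$, (\ref{close}) implies
\begin{equation}\label{decay}
\|w(t)\|_0\lesssim\Lambda^{-s/2}e^{-c\Lambda t},\qquad\|\sP w(t)\|_{-s-1}\lesssim\Lambda^{-s-1}e^{-c\Lambda t},\qquad0\le t\le t_1.
\end{equation}
In particular, $\|w(t)\|_{-r}\lesssim\Lambda^{-(s+r)/2}e^{-c\Lambda t}$ for $0\le r\le s+2$. For (RD), every $c\in(0,1)$ is admissible.
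\end{Prop}

\begin{proof}[Proof of Proposition \ref{PropStab}]
Assume $w(0)\ne0$, and set $\Gamma=\|w\|_1^2/\|w\|_0^2\ge1$ and $y=-\log\|w\|_0$. As long as $w\neq0$, (\ref{diff}) gives
$$
\Gamma'=\frac{2\ps{(A-\Gamma)w}{Lw}-2\|(A-\Gamma)w\|_0^2}{\|w\|_0^2}\le\frac{\|Lw\|_0^2}{2\|w\|_0^2},\qquad|y'-\Gamma|\le\frac{\|Lw\|_0}{\|w\|_0}.
$$
Thus $\Gamma'\le C\Gamma$ and $\Gamma/2-C\le y'\le C\Gamma$. In particular $w$ never vanishes, and
$$
y(t_1)-y(t)\lesssim\int_t^{t_1}\Gamma\lesssim\frac1t\int_0^t\Gamma\le\frac2t\big(y(t)-y(0)\big)+2C.
$$
Rearranging gives
\begin{equation}\label{logconv}
\|w(t)\|_0\lesssim\|w(0)\|_0^{1-\gamma(t)}\|w(t_1)\|_0^{\gamma(t)},\qquad\gamma(t)=t/(t+C').
\end{equation}
For (RD) we have $\Gamma'\le C$ and $|y'-\Gamma|\le C$. The mean of $y'$ on $[t,t_1]$ then exceeds its mean on $[0,t]$ by at most a constant, so (\ref{logconv}) holds with $\gamma(t)=t/t_1$.

Take any $c\in(0,1)$ with $c<\inf_{0<t\le t_1}t_1\gamma(t)/t$, and let $M=\max(\|w(0)\|_0,\Lambda^{-s/2})$. By (\ref{close}) and (\ref{logconv}), $\|w(t)\|_0\lesssim Me^{-c\Lambda t}$ for large $\Lambda$. Applying (\ref{extrap}) to $u$ and $v$, with $\sigma=s/2$ and $\tau=b/\Lambda$, we get
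$$
\|w(0)\|_0\le C(b/\Lambda)^{s/2}+CMe^{-cb}.
$$
A large fixed $b$ yields $M\lesssim\Lambda^{-s/2}$, which is the first bound in (\ref{decay}).

Next let $X=\sup_{t\le t_1}e^{c\Lambda t}\|w(t)\|_{-s}$. We solve for the low modes backwards:
$$
\sP w(t)=e^{(t_1-t)A}\sP w(t_1)-\int_t^{t_1}e^{(t'-t)A}\sP Lw(t')\,dt'.
$$
Since $\|Lw\|_{-s-1}\lesssim\|w\|_{-s}$ and $c^2<c$, this gives
\begin{equation}\label{low}
e^{c\Lambda t}\|\sP w(t)\|_{-s-1}\lesssim e^{-(1-c)\Lambda t_1}+X/\Lambda.
\end{equation}
The high modes satisfy $e^{c\Lambda t}\|(1-\sP)w(t)\|_{-r}\lesssim\Lambda^{-(s+r)/2}$ for $r\ge0$, by the first bound. Hence
$$
X\lesssim\Lambda^{-s}+\Lambda^{1/2}\big(e^{-(1-c)\Lambda t_1}+X/\Lambda\big),
$$
so $X\lesssim\Lambda^{-s}$, and (\ref{low}) proves the second bound. The estimate of $\|w(t)\|_{-r}$ follows for $r=s+2$, and then for $0\le r\le s+2$ by interpolation.
\end{proof}

\subsection{The exact constant for reaction-diffusion equations}

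\begin{Prop}\label{PropConst}
For (RD), (\ref{close}) implies $|\ps\psi{\theta-\theta'}|\le(2C_*+o(1))\Lambda^{-s-1}$ as $\Lambda\to\infty$, uniformly in $\theta,\theta'$.
\end{Prop}

\begin{proof}[Proof of Proposition \ref{PropConst}]
We argue along a sequence of pairs satisfying (\ref{close}) with $\Lambda\to\infty$. By compactness and (\ref{decay}), we may assume that $\theta$ and $\theta'$ converge to the same $\bar\theta\in\Theta$, weakly in $H^s$ and uniformly on $\Om$. Fix $c<1$ and $b>0$. By (\ref{diff}),
$$
\ps\psi{w(0)}=\ps\psi{w(t_1)}-\int_0^{t_1}\ps{\Delta\psi+\psi V}w\,dt.
$$
Proposition \ref{PropStab} bounds $\|w\|_{-s-2}$, $\|\sP w\|_{-s}$ and $\|w\|_{-s}$ by $Ce^{-c\Lambda t}$ times $\Lambda^{-s-1}$, $\Lambda^{-s-1/2}$ and $\Lambda^{-s}$ respectively. Writing $\sP^\perp=1-\sP$, we deduce that
\begin{equation}\label{reduce}
\ps\psi{w(0)}=-\int_0^{b/\Lambda}\ps{\psi V}{\sP^\perp w}\,dt+\big(O(e^{-cb})+o(1)\big)\Lambda^{-s-1}.
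\end{equation}

The following estimates are uniform in $t\le b/\Lambda$ and $\sigma\in[0,1]$. Split $u_\sigma\equiv v+\sigma w$ as $u^\flat+u^\sharp$, where $u^\flat=\one[A\le\Lambda^{1-\epsilon}]u_\sigma$. Since $s>d/2$, for small $\epsilon>0$ inequality (\ref{agmon}) gives
$$
\|F'(u_\sigma)-F'(u^\flat)-F''(u^\flat)u^\sharp\|_0\lesssim\|u^\sharp\|_{L^\infty}\|u^\sharp\|_0\lesssim\Lambda^{-(1-\epsilon)(s-d/4)}=o(\Lambda^{-s/2}).
$$
By (\ref{moser}), $\|\psi F^{(j)}(u^\flat)\|_r\lesssim\Lambda^{(1-\epsilon)r/2}$ for $j=1,2$ and all $r\ge0$. The part of $\psi F^{(j)}(u^\flat)$ with spectrum in $\{A>\Lambda^{1-\epsilon/2}\}$ is therefore smaller in $L^\infty$ than any power of $1/\Lambda$. Moreover, $u^\flat\to\bar\theta$ uniformly, by (\ref{smooth}). With $\sQ=\one[A>c^3\Lambda]$, it follows that
$$
\big\|\sP^\perp\big(\psi F'(u_\sigma)-q_{\bar\theta}\,\sQ u_\sigma\big)\big\|_0=o(\Lambda^{-s/2}).
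$$
We integrate in $\sigma$ and use $\|\sQ w-\sP^\perp w\|_0\le\|\sP w\|_0\lesssim\Lambda^{-(s+1)/2}$ to obtain
\begin{equation}\label{energy}
\ps{\psi V}{\sP^\perp w}=\frac12\int_\Om q_{\bar\theta}\big((\sQ u)^2-(\sQ v)^2\big)\,dx+o(\Lambda^{-s}).
\end{equation}

Duhamel's formula gives $\|\sQ u(t)\|_0\le(c^3\Lambda)^{-s/2}(e^{-c^3\Lambda t}\|\sQ\theta\|_s+Ct)$. Weak convergence gives $\limsup\|\sQ\theta\|_s^2\le R^2-\|\bar\theta-\theta_0\|_s^2$. Hence
$$
\int_0^{b/\Lambda}\|\sQ u\|_0^2\,dt\le\frac{R^2-\|\bar\theta-\theta_0\|_s^2+o(1)}{2(c^3\Lambda)^{s+1}},
$$
and the same holds for $v$. By (\ref{reduce}) and (\ref{energy}),
$$
\limsup\Lambda^{s+1}|\ps\psi{w(0)}|\le2C_*c^{-3(s+1)}+O(e^{-cb}).
$$
Let $b\to\infty$ and then $c\to1$.
\end{proof}

\section{Rapidly merging solutions}\label{sec:fast}

We need pairs of solutions whose difference decays like $e^{-cK^2t}$ in \emph{all} modes. The Lyapunov-Perron method solves the high modes forwards and the low modes backwards, and it normally requires a large spectral gap between the two. We avoid this requirement by letting the dividing frequency decrease in time, so that each mode is resonant only briefly.

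For $\beta\in[1/2,1)$, $B>0$ and large $K$, define
$$
\varphi(t)=\beta^2K^2\,\frac{1-e^{-Bt}}B,\qquad[w]_r=\|e^\varphi w\|_{L^2([0,T],H^r)},\qquad
\|w\|_{Y_r}=\sup_{t\le T}e^{\varphi(t)}\|w(t)\|_r+K[w]_r.
$$
Let $Y_r$ be $C([0,T],H^r)$ with this norm. Note that $\beta^2e^{-BT}K^2t\le\varphi(t)\le\beta^2K^2t$.

\subsection{A right inverse without spectral gap}

\begin{Lem}\label{LemInv}
For $K\ge K_0(\beta,B)$, the operator $\partial_t+A$ has a linear right inverse $\JJ$ such that, for all $r\in\R$,
$$
\|\JJ G\|_{Y_r}\le10B^{-1/2}K[G]_{r-1},\qquad\|\JJ G\|_{Y_r}\le C_{\beta,B}[G]_r.
$$
\end{Lem}

\begin{proof}[Proof of Lemma \ref{LemInv}]
We work on a real eigenfunction of $A$, with eigenvalue $\mu\ge1$. After conjugation by $e^\varphi$ we must solve $z'+bz=G$, where $b=\mu-\varphi'$ is increasing. Choose $t_\mu\in[0,T]$ with $b\le0$ on $[0,t_\mu)$ and $b\ge0$ on $(t_\mu,T]$, and impose $z(t_\mu)=0$. Multiply by $z$ and integrate from $t_\mu$ in both directions. Writing $\|\cdot\|$ for the $L^2(0,T)$-norm, we find
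\begin{equation}\label{ode}
\sup z^2\le2\|G\|\|z\|,\qquad\int_0^T|b|z^2\le\|G\|\|z\|.
\end{equation}

Suppose first that $\mu\ge\varphi'(T)/2$. For large $K$ we then have $\epsilon\equiv\sqrt{B\mu}\le\mu/2$. On the interval $\{|b|\le\epsilon\}$ we have $b'=B\varphi'\ge B\mu/2$, so its length is at most $4/\epsilon$. Using the first bound in (\ref{ode}) on this interval and the second outside it gives
\begin{equation}\label{gain}
\|z\|\le9(B\mu)^{-1/2}\|G\|.
\end{equation}
If $\mu<\varphi'(T)/2$, then $|b|\ge\varphi'(T)/2$ and $\|z\|\le2\|G\|/\varphi'(T)$. This again implies (\ref{gain}) for large $K$.

In both cases $\|z\|\lesssim K^{-1}\|G\|$, and so $\sup z^2\lesssim K^{-1}\|G\|^2$. Summing over modes proves the second estimate. If $\mu>2K^2$, then $b\ge\mu/2$ and (\ref{ode}) gives $\mu\sup z^2\le4\|G\|^2$. Thus $\mu\sup z^2\lesssim K\|G\|^2$ for every $\mu$. Together with (\ref{gain}), this yields
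$$
\|\JJ G\|_{Y_r}\le\big(9B^{-1/2}K+C_{\beta,B}K^{1/2}\big)[G]_{r-1},
$$
which proves the first estimate.
\end{proof}

\subsection{The non-linear construction}

For $0<\eta\le1-\beta$, let $E_K$ be the space of those $h\in H^0$ whose spectrum lies in $\{|A-K^2|\le\eta K^2\}$.

\begin{Prop}\label{PropFast}
Let $\vartheta\in H^\infty$ and $\beta\in[1/2,1)$. There is $C_0$, independent of $\eta$, $B$ and $K$, with the following property. Let $B\ge C_0\eta^{-2}$, or let $B>0$ be arbitrary in the case (RD), and let $K$ be large enough. For every $h\in E_K$ with $\|h\|_s\le R$ there is $w_h\in Y_s$ such that $u_\vartheta+w_h$ solves the equation in (\ref{pde}), and the following holds for $r\in\{0,s\}$.
\begin{itemize}
\item[(i)] $\|w_h\|_{Y_r}\le C_0\|h\|_r$ and $\|w_h-e^{-tA}h\|_{Y_r}\le C_0\eta\|h\|_r$.
\item[(ii)] The map $h\mapsto w_h\in Y_s$ is $C^1$, and its derivative has norm at most $C_0$ from $(E_K,\|\cdot\|_r)$ to $Y_r$. Its derivative at zero, $h\mapsto\dot w_h$, satisfies $\|w_h-\dot w_h\|_{Y_0}\lesssim K^{d/2-2s}$.
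\item[(iii)] Uniformly in $h$, as $K\to\infty$,
$$
\Big|\ps\psi{w_h(0)}+\frac1{4K^2}\int_\Om q_\vartheta[h,h]\,dx\Big|\le C_0\eta K^{-2}\|h\|_0^2+o(K^{-2s-2}).
$$
\end{itemize}
\end{Prop}

\begin{proof}[Proof of Proposition \ref{PropFast}]
Put $v=u_\vartheta$ and $\NN(w)=w+D(F(v+w)-F(v))$. It suffices to solve
$$
w=e^{-tA}h+\JJ\NN(w).
$$
On $E_K$ we have $A\ge\beta K^2$, while $\varphi'\le\beta^2K^2$. Hence $\|e^{-tA}h\|_{Y_r}\le C_\beta\|h\|_r$. On the ball $\|w\|_{Y_s}\le2C_\beta R$, the bounds after (\ref{diff}) give
$$
[\NN(w)-\NN(\tilde w)]_{r-1}\le C_1[w-\tilde w]_r\le C_1K^{-1}\|w-\tilde w\|_{Y_r},
$$
with $C_1$ independent of $\eta,B,K$. For (RD), the index $r-1$ may be replaced by $r$. By Lemma \ref{LemInv}, $\JJ\NN$ has Lipschitz constant at most $\eta\le1/2$ on this ball, both in $Y_0$ and in $Y_s$. The contraction principle gives $w=w_h$ and (i).

The map $\JJ\NN$ is $C^1$ on $Y_s$. The implicit function theorem and the same Lipschitz bounds therefore give the first part of (ii). By (\ref{agmon}),
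\begin{equation}\label{sup}
\|w_h\|_{L^\infty}+\|\dot w_h\|_{L^\infty}\lesssim K^{d/2-s}.
\end{equation}
The rest of (ii) follows from the identity $w-\dot w_h=\JJ\NN'(0)[w-\dot w_h]+\JJ D\QQ_v(w)$ and the bound $\|\QQ_v(w)\|_0\lesssim\|w\|_{L^\infty}\|w\|_0$.

For (iii), apply Lemma \ref{LemAdj} with $t_*=0$. As $v$ is smooth, we may do so with $s+2$ in place of $s$. By (i), $\|w(t)\|_0\lesssim K^{-s}e^{-cK^2t}$ for some $c>0$, and so
$$
\int_0^T|\ps gw|\,dt\lesssim K^{-s}\int_0^Tt^{s/2+1}e^{-cK^2t}dt\lesssim K^{-2s-4}.
$$
Next, $\QQ_v(w)=\frac12F''(v)[w,w]+O(|w|^3)$. The field $D^*\phi\cdot F''(v)$ is continuous on $[0,T]\times\Om$ and equals $q_\vartheta$ at $t=0$. Thus (\ref{adj}) and (\ref{sup}) give
$$
\ps\psi{w(0)}=-\frac12\int_0^T\!\!\int_\Om q_\vartheta[w,w]\,dx\,dt+o(K^{-2s-2}).
$$
Finally, $\|(e^{-tA}-e^{-tK^2})h\|_0\le\eta K^2te^{-tK^2/2}\|h\|_0$. With (i), this shows that
$$
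\|w-e^{-tK^2}h\|_{L^2([0,T]\times\Om)}\le C\eta K^{-1}\|h\|_0,
$$
where $C$ is independent of $\eta,B,K$. Replacing $w$ by $e^{-tK^2}h$ in the double integral proves (iii).
\end{proof}

We now choose many perturbations that all move the functional in the same direction.

\begin{Lem}\label{LemAlt}
Let $\vartheta=\theta_0$ satisfy $q_{\theta_0}\not\equiv0$, and let $\beta=1/2$. For small enough $\eta$ and $B=C_0\eta^{-2}$, there is $c_0>0$ with the following property. For each small $\rho>0$ and all large $K$, there are a set $\KK$ with $|\KK|\asymp K^d$ and a linear map $\R^\KK\ni\alpha\mapsto h_\alpha\in E_K$ such that
\begin{equation}\label{size}
\|h_\alpha\|_0\lesssim\rho K^{-s}|\alpha|/\sqrt{|\KK|}.
\end{equation}
For $\alpha\in\{-1,1\}^\KK$, the initial data $\theta_\alpha\equiv\theta_0+w_{h_\alpha}(0)$ belong to $\Theta$. The numbers $\ps\psi{\theta_\alpha-\theta_0}$ have a common sign and modulus at least $c_0\rho^2K^{-2s-2}$. The constants do not depend on $\rho$.
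\end{Lem}

\begin{proof}[Proof of Lemma \ref{LemAlt}]
Choose a unit vector $\xi\in\R^p$ and a real trigonometric polynomial $\zeta$ such that $\gamma_0\equiv\int q_{\theta_0}[\xi,\xi]\zeta^2\ne0$. Choose a unit vector $\nu\in\R^d$, orthogonal to $\xi$ in the case (NS). For an integer $M$, put
$$
\KK=\{k\in2\pi M\Z^d:|k-K\nu|\le\eta K/4\},\qquad
S_\alpha(x)=\sqrt{2/|\KK|}\,\sum_{k\in\KK}\alpha_k\cos(k\cdot x),
$$
and $h_\alpha=\rho K^{-s}\Pi(\zeta S_\alpha\xi)$. For large $K$ we have $h_\alpha\in E_K$, and (\ref{size}) holds.

Let $\alpha$ be a vector of signs. The frequencies of $\zeta S_\alpha$ make an angle $O(\eta)$ with $\pm\nu$, so $\|(1-\Pi)(\zeta S_\alpha\xi)\|_0=O(\eta)$. The function $S_\alpha^2$ is non-negative, has mean one, and is $1/M$-periodic in each variable. Hence $\int GS_\alpha^2=\int G+O(1/M)$ for any fixed Lipschitz function $G$. It follows that
$$
\int_\Om q_{\theta_0}[h_\alpha,h_\alpha]=\rho^2K^{-2s}\big(\gamma_0+O(\eta+1/M)\big),
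$$
uniformly in $\alpha$. Take $\eta$ small and $M$ large, and apply Proposition \ref{PropFast}(iii). Part (i) of that proposition gives $\|\theta_\alpha-\theta_0\|_s\lesssim\rho$, so $\theta_\alpha\in\Theta$ for small $\rho$.
\end{proof}

\subsection{Consequences for stability and for the spaces $\SS_\theta$}

For fixed $\beta$ and $B$, the definition of $Y_0$ gives
\begin{equation}\label{design}
\|w\|_{L^2_\lambda}\lesssim e^{-\varphi(t_0)}\|w\|_{Y_0}\ \text{ under (L)},\qquad
\|w\|_{L^2_\lambda}\lesssim K^{-1-a}\|w\|_{Y_0}\ \text{ under (T)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThStab}]
The upper bound is Proposition \ref{PropStab} with $t_1=T$. For the lower bound, take one $\theta_\alpha$ from Lemma \ref{LemAlt}, with $C_0\eta\le1/2$ and with $K$ defined by $\varphi(T)=\log(1/\delta)$. For small $\delta$ the pair $(\theta_0,\theta_\alpha)$ is admissible, and $K^2\asymp\log(1/\delta)$. Testing against $\psi$ gives $\|\theta_\alpha-\theta_0\|_{-r}\gtrsim K^{-2s-2}$. Projecting onto $E_K$ gives $\|\theta_\alpha-\theta_0\|_{-r}\gtrsim K^{-s-r}$, by Proposition \ref{PropFast}(i) and because $\|h_\alpha\|_0\gtrsim K^{-s}$.
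\end{proof}

\begin{proof}[Proof of Theorem \ref{ThInfo}(ii)]
For fixed $h$, the map $\theta\mapsto\I_\theta[h]\in L^2_\lambda$ is continuous on $H^s$. By (\ref{defS}), the sets $\Theta_n=\{\theta\in H^s:\|\psi\|_{\SS_\theta}\le n\}$ are therefore closed. The set $\{\theta:q_\theta\not\equiv0\}$ is open. So it suffices to show that no $\Theta_n$ contains a ball $\Theta$ whose centre $\theta_0$ is smooth and satisfies $q_{\theta_0}\not\equiv0$.

Suppose that one does. Take $h=h_\alpha$ from Lemma \ref{LemAlt}. For small $\rho$, the $C^1$ path $\theta^\sigma=\theta_0+w_{\sigma h}(0)$, $0\le\sigma\le1$, stays in $\Theta$. Moreover $\I_{\theta^\sigma}[\partial_\sigma\theta^\sigma]=\partial_\sigma w_{\sigma h}$. The inequality $|\ps\psi k|\le n\|\I_{\theta^\sigma}[k]\|_{L^2_\lambda}$ extends by density to all $k\in H^s$. Hence
$$
c_0\rho^2K^{-2s-2}\le\int_0^1|\ps\psi{\partial_\sigma\theta^\sigma}|\,d\sigma\le n\sup_\sigma\|\partial_\sigma w_{\sigma h}\|_{L^2_\lambda}.
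$$
By Proposition \ref{PropFast}(ii) and (\ref{design}), the right-hand side is $O(e^{-cK^2})$ under (L) and $O(K^{-s-1-a})$ under (T). Since $a>s+1$ in the second case, letting $K\to\infty$ gives a contradiction.

Under (L) the argument applies to every $s>d/2$. A neighbourhood of $\theta_0$ in $H^\infty$ contains all smooth elements of some $H^{s'}$-ball. If these lay in $\Theta_n$, then so would the whole ball, by closedness. This proves the statement for $H^\infty$.
\end{proof}

\section{Minimax lower bounds}

We use Le Cam's inequality in the following form. Suppose that $\ps\psi\theta\le y$ on the support of one prior on $\Theta$, and that $\ps\psi\theta\ge y+\delta$ on the support of another. Then
\begin{equation}\label{lecam}
\RRR_N^2\ge\tfrac14\delta^2(1-\mathrm{TV}),
\end{equation}
where $\mathrm{TV}$ is the total variation distance between the two marginal laws of the data. This holds because $(x-y)_+^2+(y+\delta-x)_+^2\ge\delta^2/2$ for all $x$. Recall also that regression functions differing by $w$ give laws at Kullback-Leibler divergence $\frac N2\|w\|^2_{L^2_\lambda}$.

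\begin{proof}[Proof of Theorem \ref{ThLate}, lower bounds]
Take one $\theta_\alpha$ from Lemma \ref{LemAlt}, with $\varphi(t_0)=\frac12\log N$. By (\ref{design}), the divergence between the laws under $\theta_\alpha$ and $\theta_0$ is $O(K^{-2s})$. Since $K^2\asymp\log N$, (\ref{lecam}) gives $\RRR_N\gtrsim(\log N)^{-s-1}$.

For the constant in (RD), fix a smooth $\vartheta$ and $\rho>0$ with $\|\vartheta-\theta_0\|_s^2+\rho^2<R^2$. Fix real trigonometric polynomials $\zeta_\pm$ with $\|\zeta_\pm\|_0\le1$, and fix $\beta$ and $B$. Let $K$ be the least element of $2\pi\N$ with $\varphi(t_0)\ge\frac12\log N$, and set
$$
h_\pm=\sqrt2\,\rho K^{-s}\zeta_\pm\cos(Kx_1),\qquad\theta_\pm=\vartheta+w_{h_\pm}(0).
$$
As $K\to\infty$, we have $\|\vartheta+h_\pm-\theta_0\|_s^2\to\|\vartheta-\theta_0\|_s^2+\rho^2\|\zeta_\pm\|_0^2$. By Proposition \ref{PropFast}(i), $\theta_\pm\in\Theta$ for small $\eta$ and large $N$. The divergence between the two laws is again $O(K^{-2s})$. Apply Proposition \ref{PropFast}(iii) and (\ref{lecam}), and then let $\eta\to0$. This gives
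$$
\liminf_{N\to\infty}K^{2s+2}\RRR_N\ge\frac{\rho^2}8\int_\Om q_\vartheta(\zeta_+^2-\zeta_-^2)\,dx.
$$
The supremum of the integral over $\zeta_\pm$ is $\max q_\vartheta^++\max q_\vartheta^-$. Also,
$$
\frac{2t_0K^2}{\log N}\to\frac{Bt_0}{\beta^2(1-e^{-Bt_0})},
$$
and this limit tends to one as $\beta\to1$ and $B\to0$. Smooth interior points are dense in $\Theta$, so optimizing over $\rho$ and $\vartheta$ gives the lower bound in (\ref{sharp}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThThin}, lower bound]
The pair $\theta_0$, $\theta_0+cN^{-1/2}\psi$, with $c$ small, gives $\RRR_N\gtrsim N^{-1/2}$ by (\ref{forward}) and (\ref{lecam}).

Now define $K$ by $N=K^{2s+2+2a+d/2}$, and compare $\theta_0$ with the uniform prior on the $\theta_\alpha$ of Lemma \ref{LemAlt}. Write $\dot w_\alpha=\dot w_{h_\alpha}$. By Proposition \ref{PropFast}(ii) and (\ref{design}),
$$
N\|w_{h_\alpha}-\dot w_\alpha\|^2_{L^2_\lambda}\lesssim K^{3d/2-2s}\to0.
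$$
At a cost $o(1)$ in total variation, we may therefore use the regression functions $u_{\theta_0}+\dot w_\alpha$.

These are affine in $\alpha$, so $N\ps{\dot w_\alpha}{\dot w_{\alpha'}}_{L^2_\lambda}=\alpha^TG\alpha'$ for a symmetric non-negative matrix $G$. By (\ref{size}) and (\ref{design}),
$$
\|G\|_{\rm op}\lesssim N\rho^2K^{-2s-2-2a}/|\KK|\lesssim\rho^2K^{-d/2}.
$$
By (\ref{sup}), we also have $N\|\dot w_\alpha\|_{L^\infty}^2\|\dot w_{\alpha'}\|^2_{L^2_\lambda}\lesssim K^{3d/2-2s}\to0$.

Let $\alpha,\alpha'$ be independent vectors of uniform signs. We use $e^x\le1+x+x^2$ for $|x|\le1$, and $\cosh x\le e^{x^2/2}$. The $\chi^2$-divergence of the mixture from the law under $\theta_0$ then satisfies
$$
1+\chi^2=E\Big(\int e^{\dot w_\alpha\cdot\dot w_{\alpha'}}d\lambda\Big)^N
\le e^{o(1)}Ee^{\alpha^TG\alpha'}\le e^{o(1)}Ee^{|G\alpha|^2/2}\le e^{C\rho^4+o(1)}.
$$
For small $\rho$ and large $N$, the total variation distance is at most $1/2$. Hence (\ref{lecam}) gives $\RRR_N\gtrsim K^{-2s-2}=N^{-(s+1)/(s+1+a+d/4)}$.
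\end{proof}

\section{Minimax upper bounds}

Let $\pi$ be an orthogonal projection of finite rank in $L^2([\ell,T]\times\Om,dt\,dx)$, with bounded kernel $\pi(\cdot,\cdot)$. Suppose that $\lambda\ge\lambda_*>0$ on $[\ell,T]\times\Om$. From $n$ observations we form
\begin{equation}\label{projest}
\hat u=\frac1n\sum_{i=1}^nW_i,\qquad W_i=\frac{\pi(\cdot,X_i)Y_i}{\lambda(X_i)},
\end{equation}
with $W_i=0$ for observations made before time $\ell$. Then $EW_i=\pi u_\theta$ and $E\|W_i\|_{L^2}^2\lesssim\mathrm{rank}(\pi)/\lambda_*$.

\subsection{Late designs}

\begin{proof}[Proof of Theorem \ref{ThLate}, upper bounds]
Fix $\epsilon\in(0,1/4)$ and $t_1\in(t_0,T]$. By (\ref{smooth}), the $u_\theta$ are uniformly bounded in every $C^k([t_0,T]\times\Om)$. Use (\ref{projest}) with $\ell=t_0$, and with piecewise polynomials of sufficiently high degree on a regular grid of about $N^\epsilon$ cells. This gives $E\|\hat u-u_\theta\|^2_{L^2([t_0,T]\times\Om)}\lesssim N^{-1+\epsilon}$. The set
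$$
\hat\Theta=\{\vartheta\in\Theta:\|u_\vartheta-\hat u\|_{L^2([t_0,T]\times\Om)}<N^{-1/2+\epsilon}\}
$$
thus contains $\theta$ with probability $1-O(N^{-\epsilon})$.

Let $\hat\psi_N$ be the average of the infimum and the supremum of $\ps\psi\cdot$ over $\hat\Theta$, and zero if $\hat\Theta$ is empty. This estimator is bounded. It is measurable, because $\hat\Theta$ is relatively open in the separable set $\Theta$.

By (\ref{forward}), for large $N$ any two elements of $\hat\Theta$ satisfy (\ref{close}) with $\Lambda=(\frac12-2\epsilon)(\log N)/t_1$. Proposition \ref{PropStab} gives $\RRR_N\lesssim\Lambda^{-s-1}$. For (RD), Proposition \ref{PropConst} gives $\RRR_N\le(C_*+o(1))\Lambda^{-s-1}$. It remains to let $\epsilon\to0$ and $t_1\to t_0$.
\end{proof}

\subsection{Thinning designs}

For $\ell\in T2^{-\N}$, split $[\ell,T]$ into the intervals $[2^j\ell,2^{j+1}\ell]$. Cut the $j$-th slab of $[\ell,T]\times\Om$ into equal boxes, of duration $\asymp\delta_j\equiv2^{3j/4}\ell$ and spatial side $\asymp\delta_j^{1/2}$. Let $\pi_\ell$ be the orthogonal projection onto the functions that are, on each box, polynomials of degree less than $2m$ in each variable.

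\begin{Lem}\label{LemProj}
We have $\mathrm{rank}(\pi_\ell)\lesssim\ell^{-d/2}$ and $|\pi_\ell(X,X)|\lesssim\ell^{-1-d/2}$. For $\theta\in\Theta$,
$$
\|u_\theta-\pi_\ell u_\theta\|^2_{L^2([\ell,T]\times\Om)}\lesssim\ell^{s+1}.
$$
\end{Lem}

\begin{proof}[Proof of Lemma \ref{LemProj}]
The $j$-th slab contains $\asymp2^{j/4-3jd/8}\ell^{-d/2}$ boxes, and these numbers are summable in $j$. Each box has volume $\gtrsim\ell^{1+d/2}$. This proves the first two claims.

By (\ref{smooth}), $\|\partial_t^mu_\theta(t)\|_0+\|u_\theta(t)\|_{2m}\lesssim t^{s/2-m}$. We apply one-dimensional polynomial approximation in each variable. The squared error on the $j$-th slab is then at most a constant times
$$
\delta_j^{2m}(2^j\ell)^{s+1-2m}=2^{j(s+1-m/2)}\ell^{s+1},
$$
which is summable in $j$ because $m>2s+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThThin}, upper bound]
Split the data into three samples $I_1,I_2,I_3$ of size $n=\lfloor N/3\rfloor$. Choose $\ell,\tau\in T2^{-\N}$ with
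$$
\ell^{\,s+1+a+d/2}\asymp\frac1n\asymp\tau^{\,s+1+a+d/4},
$$
so that $r_N\asymp\max(n^{-1/2},\tau^{s+1})$. Write $u=u_\theta$. By (\ref{extrap}) with $\sigma=s+1$,
$$
\ps\psi\theta=\sum_{j=1}^mc_j\ps\psi{u(j\tau)}+O(\tau^{s+1}).
$$
It therefore suffices to estimate $\ps\psi{u(t_*)}$ at rate $r_N$ for each $t_*\in\{\tau,\dots,m\tau\}$.

\smallskip
\emph{Step 1: a pilot solution.} Compute (\ref{projest}) from $I_1$ with $\pi=\pi_\ell$. In this step $\|\cdot\|$ is the norm of $L^2([\ell,T]\times\Om)$. Lemma \ref{LemProj} gives
$$
E\|W_i\|^2\lesssim\ell^{-a-d/2}\asymp n\ell^{s+1},\qquad
\|W_i\|^2\lesssim|Y_i|^2\ell^{-2a-1-d/2}\lesssim|Y_i|^2n^2\ell^{s+1}.
$$
The conditional moments of $Y_i$ given $X_i$ are bounded, so $E\|W_i\|^6\lesssim n^5\ell^{3(s+1)}$. Rosenthal's inequality in Hilbert space (Theorem 4.1 in \citet{Pinelis}) states that
$$
E\Big\|\sum_{i\le n}(W_i-EW_i)\Big\|^6\lesssim(nE\|W_1\|^2)^3+nE\|W_1\|^6.
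$$
With Lemma \ref{LemProj}, this yields $E\|\hat u-u\|^6\lesssim\ell^{3(s+1)}$.

Choose $\hat\theta$ in a countable dense subset of $\Theta$ so as to minimize $\|u_{\hat\theta}-\hat u\|$ up to $\ell^{(s+1)/2}$. Put
$$
v=u_{\hat\theta},\qquad w=u-v,\qquad Z=1+\ell^{-(s+1)/2}\|w\|.
$$
Then $EZ^6\lesssim1$. Apply (\ref{extrap}) to $u$ and $v$ with $\sigma=s/2$, and average over step sizes in $[\ell,2\ell]$. This gives $\|w(0)\|_0\lesssim Z\ell^{s/2}$. By (\ref{forward}) and (\ref{agmon}),
\begin{equation}\label{pilot}
\sup_t\|w(t)\|_0\lesssim Z\ell^{s/2},\qquad\int_0^T\|w\|_0^2\,dt\lesssim Z^2\ell^{s+1},\qquad\|w\|_{L^\infty}\lesssim Z\ell^{s/2-d/4}.
\end{equation}

\smallskip
\emph{Step 2: the estimator.} We now condition on $I_1$. Take $\phi$ and $g$ from Lemma \ref{LemAdj} for $v$ and $t_*$, and extend them by zero to $t<t_*$. Let $b$ be multiplication by the bounded symmetric matrix field $\frac12D^*\phi\cdot F''(v)$. On $L^2([\tau,T]\times\Om)$, define
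$$
\B=b\pi_\tau+\pi_\tau b-\pi_\tau b\pi_\tau=b-(1-\pi_\tau)b(1-\pi_\tau).
$$
This operator is self-adjoint and acts separately on each box. It has bounded norm and rank $\lesssim\tau^{-d/2}$. With $e_i=(Y_i-v(X_i))/\lambda(X_i)$, and with the kernel of $\B$ extended by zero, set
$$
\hat\psi(t_*)=\ps\psi{v(t_*)}+\frac1n\sum_{i\in I_2}g(X_i)\cdot e_i-\frac1{n^2}\sum_{i\in I_2}\sum_{i'\in I_3}e_i^T\B(X_i,X_{i'})e_{i'}.
$$

\smallskip
\emph{Step 3: bias.} The two sums have conditional means $\iint g\cdot w$ and $\iint w\cdot\B w$. By Lemma \ref{LemProj}, applied to $u$ and $v$, the latter differs from $\iint w\cdot bw$ by $O(\tau^{s+1})$. Since $\psi$ is smooth, $\|\psi-\phi(t_*)\|_0\lesssim\tau^{s+1}$. By (\ref{adj}) and (\ref{pilot}), the conditional bias is at most a constant times
$$
\tau^{s+1}+\iint|w|^3\lesssim\tau^{s+1}+Z^3\ell^{3s/2+1-d/4}\lesssim\tau^{s+1}+Z^3\ell^{s+1+d/8},
$$
where we used $s>3d/4$. Now $\ell^{s+1+d/8}\asymp n^{-\kappa}$, with
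$$
\kappa=\frac{(s+1)+d/8}{(s+1+a+d/4)+d/4}\ge\min\Big\{\frac{s+1}{s+1+a+d/4},\ \frac12\Big\}.
$$
The conditional bias is therefore $O(Z^3r_N)$.

\smallskip
\emph{Step 4: variance.} By the Hoeffding decomposition of a two-sample $U$-statistic, the conditional variance is at most a constant times
\begin{equation}\label{var}
\frac1n\iint\frac{|g|^2+|\B w|^2}\lambda+\frac{\tau^{-2a}}{n^2}\|\B\|^2_{\rm HS}.
\end{equation}
The second term is $\lesssim n^{-2}\tau^{-2a-d/2}\asymp\tau^{2s+2}$. For the first, recall that $\B$ acts box by box and that $\lambda$ varies by a bounded factor on each box. By Lemma \ref{LemAdj} and (\ref{pilot}), this term is
$$
\lesssim\frac1n\int_\tau^Tt^{-a}\big(t^s+Z^2\ell^s\big)\,dt.
$$
Our choice of $\ell$ and $\tau$ gives $\ell^s\asymp\tau^{s-d/4+\epsilon}$, where
$$
\epsilon=\frac d4\cdot\frac{1+a+d/2}{s+1+a+d/2}\in(0,d/4).
$$
Hence $t^s+\ell^s\lesssim t^{s-d/4+\epsilon}$ on $[\tau,T]$, and the first term of (\ref{var}) is
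$$
\lesssim\frac{Z^2}n\int_\tau^Tt^{s+1-a-d/4}\,t^{\epsilon-1}dt\lesssim\frac{Z^2}n\max\big(1,\tau^{s+1-a-d/4}\big)\asymp Z^2r_N^2.
$$

The conditional mean squared error is thus $O(Z^6r_N^2)$, uniformly in $\theta\in\Theta$. Taking the expectation over $I_1$ concludes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Agmon and Nirenberg(1967)]{AN} Agmon, S. and Nirenberg, L. (1967), Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, \emph{Comm. Pure Appl. Math.} \textbf{20}.
\bibitem[Bardos and Tartar(1973)]{BT} Bardos, C. and Tartar, L. (1973), Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, \emph{Arch. Rational Mech. Anal.} \textbf{50}.
\bibitem[Bickel and Ritov(1988)]{BR} Bickel, P. J. and Ritov, Y. (1988), Estimating integrated squared density derivatives: sharp best order of convergence estimates, \emph{Sankhy\=a Ser. A} \textbf{50}.
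\bibitem[Birg\'e and Massart(1995)]{BM} Birg\'e, L. and Massart, P. (1995), Estimation of integral functionals of a density, \emph{Ann. Statist.} \textbf{23}.
\bibitem[Bourgain and Pavlovi\'c(2008)]{BP} Bourgain, J. and Pavlovi\'c, N. (2008), Ill-posedness of the Navier-Stokes equations in a critical space in 3D, \emph{J. Funct. Anal.} \textbf{255}.
\bibitem[Butucea(2007)]{Butucea} Butucea, C. (2007), Goodness-of-fit testing and quadratic functional estimation from indirect observations, \emph{Ann. Statist.} \textbf{35}.
\bibitem[Foias and Saut(1984)]{FS} Foias, C. and Saut, J.-C. (1984), Asymptotic behavior, as $t\to+\infty$, of solutions of Navier-Stokes equations and nonlinear spectral manifolds, \emph{Indiana Univ. Math. J.} \textbf{33}.
\bibitem[H\"ormander(1997)]{Hormander} H\"ormander, L. (1997), \emph{Lectures on Nonlinear Hyperbolic Differential Equations}, Springer.
\bibitem[Konen(2026)]{Konen} Konen, D. (2026), Inverting the Fisher information operator in non-linear models, arXiv preprint.
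\bibitem[Konen and Nickl(2025)]{KN} Konen, D. and Nickl, R. (2025), Data assimilation with the 2D Navier-Stokes equations: optimal Gaussian asymptotics for the posterior measure, arXiv preprint.
\bibitem[Laurent(1996)]{Laurent} Laurent, B. (1996), Efficient estimation of integral functionals of a density, \emph{Ann. Statist.} \textbf{24}.
\bibitem[Lions and Malgrange(1960)]{LM} Lions, J.-L. and Malgrange, B. (1960), Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, \emph{Math. Scand.} \textbf{8}.
\bibitem[Liu, Chang and Hu(2026)]{LCH} Liu, Y., Chang, X. and Hu, Q. (2026), Minimax estimation of linear functionals in the Darcy inverse problem, arXiv:2611.01290.
\bibitem[Nickl(2024)]{Nickl} Nickl, R. (2024), Bernstein-von Mises theorems for time evolution equations, arXiv preprint.
\bibitem[Nickl and Paternain(2023)]{NP} Nickl, R. and Paternain, G. P. (2023), On some information-theoretic aspects of non-linear statistical inverse problems, \emph{Proc. ICM 2022}; arXiv:2107.09488.
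\bibitem[Nickl and Titi(2024)]{NT} Nickl, R. and Titi, E. S. (2024), On posterior consistency of data assimilation with Gaussian process priors: the 2D-Navier-Stokes equations, \emph{Ann. Statist.} \textbf{52}; arXiv:2307.08136.
\bibitem[Pinelis(1994)]{Pinelis} Pinelis, I. (1994), Optimum bounds for the distributions of martingales in Banach spaces, \emph{Ann. Probab.} \textbf{22}.
\bibitem[Ritov and Bickel(1990)]{RB} Ritov, Y. and Bickel, P. J. (1990), Achieving information bounds in non and semiparametric models, \emph{Ann. Statist.} \textbf{18}.
\bibitem[Robins et al.(2008)]{Robins} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008), Higher order influence functions and minimax estimation of nonlinear functionals, arXiv:0805.3040.
\bibitem[Taylor(2011)]{Taylor} Taylor, M. E. (2011), \emph{Partial Differential Equations III: Nonlinear Equations}, 2nd edn, Springer.
\end{thebibliography}

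\end{document}
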